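# A Quasianalytic Threshold for the Estimation of Local Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Granger causality is the frequency integral of Hosoya's causality spectrum, computed from the time-varying spectral density of a locally stationary process. We study how accurately it can be estimated. The processes are Gaussian and uniformly invertible, and the $j$th moving-average coefficient and its $\beta$-Hölder norm in time are bounded by $B/l(j)$, where $l$ is nondecreasing and $1/l$ is summable. We show that the minimax risk converges to the largest mass of a singular inner factor occurring in the model. For regular weights $l$, this limit vanishes for every $B$ if and only if $\sum_j j^{-3/2}\log l(j)=\infty$. Thus, for $l(j)=\exp(j^\gamma)$ and large $B$, uniformly consistent estimation is possible exactly when $\gamma\ge 1/2$. If the series diverges, then for all large $B$ outside a discrete set the minimax rate is $T^{-\beta/\{(2\beta+1)K\}}$, where $K$ is a finite multiplicity determined by the model. For autoregressive spectra of order $q$ with $M$ causing components, $qM\ge2$ and $B$ large, the same formula holds with $K=qM$.

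*Keywords:* local Granger causality, locally stationary processes, minimax lower bound, quasianalytic class, singular inner function.

## 1 Introduction

Measures of causality in the sense of Granger (1969) report how strongly one series helps to predict another. Once such a measure is reported as a number, one needs to know how accurately the data can determine it.

Geweke (1982) introduced a time-domain measure and a causality spectrum. He showed that the average of the spectrum is at most the time-domain measure, with equality under a root condition. Hosoya (1991) gave the average its own interpretation in terms of prediction, and Yao and Hosoya (2000) developed Wald-type inference for it. For stationary autoregressions, Gutknecht and Barnett (2019) derived null distributions of plug-in estimators of Geweke's measures.

Liu, Taniguchi and Ombao (2021), henceforth LTO, carried Hosoya's measure over to locally stationary processes (Dahlhaus, 2000) under the name local Granger causality. Their moving-average coefficients are bounded by a multiple of $1/l(j)$, with $l(j)=j\log^{1+\kappa}j$ for large $j$. They fit a parametric spectrum by the local Whittle method and state a normal limit for the plug-in causality at the rate $\sqrt{Tb_T}$, where $b_T$ is a bandwidth. They suggest a nonparametric procedure as a next step.

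In this paper, we determine how far this program can go. We work with Gaussian, uniformly invertible processes and let the weight $l$ vary. The answer depends on the series
$$
\sum_{j\ge1}\frac{\log l(j)}{j^{3/2}}. \tag{1.1}
$$
If (1.1) converges and the bound on the coefficients is large enough, the minimax risk stays away from zero. This covers the weight of LTO, every summable polynomial decay, and $l(j)=\exp(j^\gamma)$ with $\gamma<1/2$. The spectral density matrix and Geweke's time-domain measure are uniformly estimable in the same models. If (1.1) diverges and $l$ is regular, the risk decays as a power of $T$. We identify the exact power for all large bounds outside a discrete set. Over the whole model, no intermediate behavior, such as a logarithmic rate, occurs for regular weights.

Divergence of (1.1) is the condition of Carleson (1952) for quasianalyticity in the disc. It also underlies Pavlov's threshold for the finiteness of the set of eigenvalues of complex Schrödinger operators; see Borichev, Frank and Volberg (2018), and Sodin (2019) for related counts of zeros. Smooth analytic functions with singular inner factors are classical (Taylor and Williams, 1970). So is the Hölder continuity, with exponent $1/N$, of the Mahler measure of polynomials of degree $N$ (Chern and Vaaler, 2001). On the statistical side, we use the modulus of continuity as in Donoho and Liu (1991), and the lower bound by the oscillation of a functional as in Pötscher (2002). Our contribution is to show that these function-theoretic quantities determine the minimax risk of the causality measure. To our knowledge, this connection has not been made before.

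Section 2 defines the model and isolates the singular part of the measure. Section 3 states the minimax theorems, and Section 4 concludes. The theorems are proved in Section A, using the statistical lemmas of Section B and the analytic lemmas of Section C.

### 1.1 Notations

$\mathbb D$ is the open unit disc and $\mathbb T$ its boundary. $\|\cdot\|$ is the Frobenius norm. For $F(z)=\sum_jF_jz^j$ with real matrix coefficients, put $\|F\|_W=\sum_j\|F_j\|$ and $F^*(z)=\sum_jF_j^\top z^{-j}$. The norm $\|\cdot\|_W$ is submultiplicative. We write $(D_rF)(z)=F(rz)$ and
$$
J(g)=\frac1{2\pi}\int_{-\pi}^{\pi}\log|g(e^{i\lambda})|\,d\lambda,\qquad \rho_T=T^{-\beta/(2\beta+1)}.
$$
Derivatives and orders of zeros on $\mathbb T$ refer to the variable $\lambda$. Generic positive constants $c,C$ never depend on $T$.

## 2 Local Granger Causality and Its Singular Part

In this section, we express local Granger causality as a logarithmic integral and describe its discontinuities. Let $p=m+M$ with $m,M\ge1$. All $p\times p$ matrices are partitioned accordingly.

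**Assumption 2.1.** The function $l:[0,\infty)\to[1,\infty)$ is nondecreasing, and $\sum_{j\ge0}1/l(j)<\infty$.

We call $l$ *rapid* if $l(j)/j^R\to\infty$ for every $R$. For $B\ge\sqrt p\,l(0)$, let $\mathcal A_B$ be the set of functions $\Lambda(z)=\sum_{j\ge0}A(j)z^j$, with real $p\times p$ coefficients, such that

1. $\|A(j)\|\le B/l(j)$ for all $j$;
2. $|\det\Lambda(z)|\ge1/B$ for $|z|\le1$;
3. $A(0)$ is lower triangular with positive diagonal.

The last condition only normalizes the spectral factor. The diagonal entries of $A(0)$ are bounded away from zero, and $\mathcal A_B$ is compact in $\|\cdot\|_W$. On $\mathbb T$, the eigenvalues of $\Lambda\Lambda^*$ lie in a fixed interval $[c,C]$.

Fix $\beta>0$ and put $n=\lceil\beta\rceil-1$. For a closed set $\mathcal C\subset\mathcal A_B$, let $\mathcal P(\mathcal C)$ consist of the paths
$$
u\mapsto\Lambda(u,\cdot)=\sum_{j\ge0}A(u,j)z^j\in\mathcal C,\qquad u\in[0,1],
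$$
with the following property. For each $j$, the derivatives of $A(\cdot,j)$ of orders $1,\dots,n$, and the $(\beta-n)$-Hölder constant of its $n$th derivative, are at most $B/l(j)$. We observe
$$
X_{t,T}=\sum_{j\ge0}A(t/T,j)\,\epsilon_{t-j},\qquad t=1,\dots,T, \tag{2.1}
$$
where the $\epsilon_t$ are independent $\mathcal N(0,I_p)$ vectors. For $\beta\ge1$, the coefficients satisfy the conditions in Section 2 of LTO with weight $l$. Constant paths give stationary processes, and we identify them with elements of $\mathcal C$.

The time-varying spectral density is $f(u,\lambda)=(2\pi)^{-1}(\Lambda\Lambda^*)(u,e^{i\lambda})$. Consider the stationary process $(X^{(1)}_t,X_t^{(2)})$ with this density. Let $Y_t$ be the residual of $X^{(2)}_t$ after projection on $X^{(1)}_t$ and the past of both components. Let $\tilde\Sigma_{22}$ be the covariance of $Y_t$, and $\mathfrak f$ the spectral density of $(X_t^{(1)},Y_t)$. The measure of LTO is
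$$
\mathrm{GC}^{(2\to1)}(u)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{FGC}(u,\lambda)\,d\lambda,\qquad
\mathrm{FGC}=\log\frac{\det f_{11}}{\det(f_{11}-2\pi\mathfrak f_{12}\tilde\Sigma_{22}^{-1}\mathfrak f_{21})}.
$$
Define
$$
h_\Lambda=\det\Lambda_{11},\qquad U(\Lambda)=J\bigl(\det(\Lambda\Lambda^*)_{11}\bigr),\qquad G(\Lambda)=U(\Lambda)-2J(h_\Lambda). \tag{2.2}
$$
By Kolmogorov's formula, Geweke's time-domain measure is $F(\Lambda)=U(\Lambda)-2\log h_\Lambda(0)$.

**Proposition 2.1.** *We have $\mathrm{GC}^{(2\to1)}(u)=G(\Lambda(u,\cdot))$. On $\mathcal A_B$, the functionals $U$ and $F$ are Lipschitz, and $0\le G\le F\le C$.*

*Proof.* The innovation of the stationary process is $A(0)\epsilon_t$. Triangularity gives $Y_t=A(0)_{22}\epsilon_t^{(2)}$, so $\tilde\Sigma_{22}=A(0)_{22}A(0)_{22}^\top$ and $2\pi\mathfrak f_{12}=\Lambda_{12}A(0)_{22}^\top$. Hence
$$
\mathrm{FGC}=\log\frac{\det(\Lambda_{11}\Lambda_{11}^*+\Lambda_{12}\Lambda_{12}^*)}{|\det\Lambda_{11}|^2}\ge0 .
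$$
This proves the identity. The Lipschitz bounds follow from $cI\le(\Lambda\Lambda^*)_{11}\le CI$ and $h_\Lambda(0)\ge c$. Jensen's inequality $J(h_\Lambda)\ge\log h_\Lambda(0)$ gives $G\le F$. ∎

Invertibility of $\Lambda$ does not prevent $h_\Lambda$ from vanishing. Let $h$ be any scalar function with real coefficients, $h(0)=1$ and $|h_j|\le C/l(j)$. For $\tau>0$, put
$$
\Lambda[h,\tau]=I_{m-1}\oplus\begin{pmatrix}h&-\tau z\\ (1-h)/(\tau z)&1\end{pmatrix}\oplus I_{M-1}. \tag{2.3}
$$
Its determinant is identically one. It lies in $\mathcal A_B$ for all $B$ above a bound depending only on $C,\tau,l,p$. Moreover,
$$
h_{\Lambda[h,\tau]}=h,\qquad G(\Lambda[h,\tau])=J\bigl(1+\tau^2|h|^{-2}\bigr). \tag{2.4}
$$

For a bounded analytic function $h$ on $\mathbb D$ with $h(0)\ne0$ and zeros $z_i$, Jensen's formula gives
$$
J_-(h):=\lim_{r\uparrow1}J(D_rh)=\sup_{r<1}J(D_rh)=\log|h(0)|+\sum_i\log\frac1{|z_i|}. \tag{2.5}
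$$
Put $\mu(h)=J(h)-J_-(h)$. By the canonical factorization (Garnett, 1981, Chapter II), $\mu(h)$ is the total mass of the measure defining the singular inner factor of $h$. It is nonnegative and additive over products. We write $\mu(\Lambda)=\mu(h_\Lambda)$.

**Proposition 2.2.** *On $\mathcal A_B$, the functional $G$ is lower semicontinuous and $G+2\mu$ is upper semicontinuous. If $\Lambda\in\mathcal A_B$, then $D_r\Lambda\in\mathcal A_B$ for $0<r<1$, and as $r\uparrow1$,*
$$
\|D_r\Lambda-\Lambda\|_W\to0,\qquad G(D_r\Lambda)\to G(\Lambda)+2\mu(\Lambda).
$$

*Proof.* The functional $J(h_\Lambda)=\inf_{\eta>0}J(|h_\Lambda|+\eta)$ is an infimum of continuous functionals. For $r<1$,
$$
J(D_rh_\Lambda)=\log h_\Lambda(0)+\sum_i\log^+(r/|z_i|)
$$
is continuous in $\Lambda$ by Hurwitz's theorem. Hence $J_-(h_\Lambda)$ is a supremum of continuous functionals. Since $G+2\mu=U-2J_-(h_\Lambda)$, both semicontinuity statements follow. Dilation preserves the three conditions defining $\mathcal A_B$. The two limits follow from dominated convergence and (2.5). ∎

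**Remark 2.3.** The gap between Geweke's and Hosoya's measures is
$$
F-G=2\sum_i\log(1/|z_i|)+2\mu(\Lambda).
$$
The first term is the familiar contribution of roots inside the disc. The second is absent from all rational models, and it is the one that governs consistency.

## 3 Minimax Theory for Local Granger Causality

Fix $u_0\in(0,1)$ and define
$$
R_T(\mathcal C)=\inf_{\hat G}\ \sup_{\mathcal P(\mathcal C)}E\bigl|\hat G-\mathrm{GC}^{(2\to1)}(u_0)\bigr|,
$$
where the infimum is over all estimators based on (2.1). The proofs for this section are given in Section A.

### 3.1 The limit of the minimax risk

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $\mu^*(B)=\sup_{\Lambda\in\mathcal A_B}\mu(\Lambda)$. Then $R_T(\mathcal A_B)\ge\mu^*(B)$ for every $T$, and*
$$
\lim_{T\to\infty}R_T(\mathcal A_B)=\mu^*(B).
$$

The limit does not depend on $\beta$, and the lower bound uses only stationary processes.

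### 3.2 Inference below the threshold

**Theorem 3.2.** *Suppose Assumption 2.1 holds and (1.1) converges.*

*(i) $\mu^*(B)\to\infty$ as $B\to\infty$.*

*(ii) For any $0<g_0<g_1$, there are $B$ and $\Lambda\in\mathcal A_B$ with $G(\Lambda)=g_0$ such that, for every $T$ and every test $\varphi_T$,*
$$
\inf\{E_{\Lambda'}\varphi_T:\ \Lambda'\in\mathcal A_B,\ G(\Lambda')\ge g_1\}\le E_\Lambda\varphi_T .
$$

*(iii) For each $a>0$, there is $B$ such that, for every $T$, the minimax risk is at least $a$ over the following subset of $\mathcal A_B$: the stationary autoregressions of finite but unrestricted order whose causality spectrum is finite at every frequency.*

**Remark 3.3.** LTO test the hypothesis $\mathrm{GC}^{(2\to1)}(u)=g_0$ both for $g_0=0$ and for $g_0>0$. By (ii), for $g_0>0$ and large $B$, no test has worst-case power above its size, however distant the alternative.

The case $g_0=0$ is different. If $G=0$, then $\Lambda_{12}=0$. Hence $h_\Lambda$ divides $\det\Lambda$ and has no zeros in the closed disc, so $F=0$. Also $F\ge G$, and $F$ is uniformly estimable by Lemma B.2. Thus $G=0$ can be tested against $G\ge g_1$ with uniformly vanishing errors.

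The obstruction concerns uniformity. With $\hat\Lambda$ from Lemma B.2 and $\eta_T\downarrow0$ slowly, the estimator $U(\hat\Lambda)-2J(|h_{\hat\Lambda}|+\eta_T)$ is consistent for each fixed path.

### 3.3 Rates above the threshold

**Assumption 3.1.** The series (1.1) diverges, and $t\mapsto\log l(e^t)$ is convex for large $t$.

Such a weight is rapid. Indeed, by convexity $\log l(e^t)/t$ has a limit, and a finite limit would make (1.1) converge. Each $h_\Lambda$ is therefore infinitely differentiable on $\mathbb T$. Let $K(B)$ be the supremum of the orders of the zeros of $h_\Lambda$ on $\mathbb T$ over $\Lambda\in\mathcal A_B$, with $K(B)=0$ if there are none.

**Theorem 3.4.** *Suppose Assumptions 2.1 and 3.1 hold.*

*(i) $K(B)$ is finite and nondecreasing, and $K(B)\to\infty$ as $B\to\infty$.*

*(ii) For every $B$, we have $R_T(\mathcal A_B)\le C\rho_T^{1/\max\{K(B),2\}}$.*

*(iii) If $B'<B$ and $K(B')\ge2$, then $R_T(\mathcal A_B)\ge c\rho_T^{1/K(B')}$ for large $T$.*

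*Consequently, for all sufficiently large $B$ outside the discrete set of jumps of $K$,*
$$
R_T(\mathcal A_B)\asymp T^{-\beta/\{(2\beta+1)K(B)\}}.
$$

Call $l$ *regular* if $\log l(e^t)$ is, for large $t$, either convex or concave. In the concave case $l$ grows at most polynomially, so (1.1) converges. The three theorems give the following dichotomy.

**Corollary 3.5.** *For a regular weight satisfying Assumption 2.1, the following are equivalent.*

*(a) For every $B$, $R_T(\mathcal A_B)\to0$.*

*(b) For every $B$, there is $\alpha>0$ such that $R_T(\mathcal A_B)=O(T^{-\alpha})$.*

*(c) The series (1.1) diverges.*

For $l(j)=\exp(j^\gamma)$, condition (c) reads $\gamma\ge1/2$. If $l(j)=\exp(\sqrt j/\log^\nu j)$ for large $j$, it reads $\nu\le1$. Even for exponentially decaying coefficients, no single $\alpha$ works for all $B$.

### 3.4 Autoregressive spectra

Let $\mathcal V_{B,q}$ be the closed set of those $\Lambda\in\mathcal A_B$ for which $\Lambda^{-1}$ is a polynomial of degree at most $q$. Paths in this set have time-varying VAR($q$) spectra.

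**Theorem 3.6.** *Suppose Assumption 2.1 holds, $l$ is rapid, and $qM\ge2$. For all sufficiently large $B$,*
$$
R_T(\mathcal V_{B,q})\asymp T^{-\beta/\{(2\beta+1)qM\}}.
$$

Thus the usual pointwise rate $\rho_T$ is replaced by its $(qM)$th root, even in a correctly specified parametric model. In the least favorable family used in the proof, all eigenvalues of the companion matrix are zero, and only the innovation covariance is unknown.

**Example 1** (A nonnormal limit). Let $m=M=1$ and
$$
\Lambda_\theta(z)=\begin{pmatrix}(1-z)^2&-z\\2-z&1\end{pmatrix}\begin{pmatrix}1&0\\\theta&1\end{pmatrix},\qquad|\theta|\le1 .
$$
This is a stable VAR(2) model. Its spectral density is positive definite and smooth in $(\theta,\lambda)$, and
$$
\mathrm{FGC}=\log\{1+(2+\theta-2\cos\lambda)^{-2}\}.
$$
At $\theta=0$, the $\theta$-derivative of FGC is nonzero for $0<|\lambda|\le\pi$. The gradient condition in Theorem 3.4 of LTO therefore holds.

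However, $h_{\Lambda_\theta}=1-(2+\theta)z+z^2$. Thus $J(h_{\Lambda_\theta})$ is zero for $\theta\le0$ and equals $\operatorname{arccosh}(1+\theta/2)$ for $\theta>0$. It follows that
$$
G(\Lambda_\theta)-G(\Lambda_0)=-2\sqrt{\max(\theta,0)}+O(|\theta|).
$$
If $Tb_T\to\infty$ and $\sqrt{Tb_T}\,\hat\theta\xrightarrow{d}Z\sim\mathcal N(0,V)$ with $V>0$, then
$$
(Tb_T)^{1/4}\{G(\Lambda_{\hat\theta})-G(\Lambda_0)\}\xrightarrow{d}-2\sqrt{\max(Z,0)}.
$$
The delta method used for that theorem therefore needs a further hypothesis, for instance that $h_\Lambda$ has no zero on $\mathbb T$.

## 4 Conclusion

In the Gaussian models considered here, the singular mass of $\det\Lambda_{11}$ determines the limiting minimax risk of local Granger causality. For regular weights, Carleson's condition decides whether this mass can be positive. When the condition holds, the orders of the zeros on the unit circle determine the rate. A uniformly consistent nonparametric method needs either quasianalytic decay of the coefficients or a restriction that excludes singular factors in some other way.

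We have not determined the exact rate at the jumps of $K$ or when $K(B)\le1$, and we have no closed form for $K(B)$. Our estimators use the knowledge of $l$, $B$ and $\beta$.

## A Proofs

For two laws $P_0,P_1$ with target values $G_0,G_1$, every estimator satisfies
$$
\max_{i=0,1}E_i|\hat G-G_i|\ge\tfrac12|G_0-G_1|\{1-\mathrm{TV}(P_0,P_1)\}. \tag{A.1}
$$
This follows by integrating $|\hat G-G_0|+|\hat G-G_1|\ge|G_0-G_1|$ against $P_0\wedge P_1$.

We also use the following fact. If $\Lambda_i\to\Lambda$ in $\mathcal A_B$ and $T$ is fixed, the laws of the stationary samples converge in total variation. Indeed, they are Gaussian, and their covariance matrices converge to a positive definite limit.

### A.1 Proof of Theorem 3.1

Apply (A.1) to $\Lambda$ and $D_r\Lambda$, and let $r\uparrow1$. Proposition 2.2 gives $R_T(\mathcal A_B)\ge\mu(\Lambda)$ for every $\Lambda\in\mathcal A_B$.

For the upper bound, put
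$$
\Omega(\delta)=\sup\{G(\Lambda')-G(\Lambda):\ \Lambda,\Lambda'\in\mathcal A_B,\ \|\Lambda-\Lambda'\|_W\le\delta\}.
$$
Pairs whose distance tends to zero have a subsequence with a common limit $\Lambda_*$. Along it, Proposition 2.2 gives
$$
\limsup G(\Lambda')\le G(\Lambda_*)+2\mu(\Lambda_*),\qquad \liminf G(\Lambda)\ge G(\Lambda_*).
$$
Hence $\limsup_{\delta\downarrow0}\Omega(\delta)\le2\mu^*(B)$.

Take $\hat\Lambda$ and $\Delta_T$ from Lemma B.2, and put $\delta_T=\Delta_T^{1/2}+1/T$. Let $\hat G$ be the midpoint between the infimum and the supremum of $G$ over $\{\Lambda\in\mathcal A_B:\|\Lambda-\hat\Lambda\|_W\le\delta_T\}$. It is measurable because $\hat\Lambda$ takes countably many values. If the ball contains $\Lambda(u_0,\cdot)$, the error is at most $\Omega(2\delta_T)/2$. Since $G$ is bounded, Markov's inequality gives
$$
R_T(\mathcal A_B)\le\tfrac12\Omega(2\delta_T)+C\Delta_T/\delta_T .
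$$
Letting $T\to\infty$ completes the proof. ∎

### A.2 Proof of Theorem 3.2

Given $a>0$, take the functions $h^\eta$ of Lemma C.1 and write $h=h^0$.

(i) For large $B$, we have $\Lambda[h,1]\in\mathcal A_B$ and $\mu(\Lambda[h,1])\ge a$. Since $a$ is arbitrary, the claim follows.

(ii) Take $a=g_1$. Since $\log|h|$ is integrable, the expression for $G$ in (2.4) increases continuously from $0$ to $\infty$ with $\tau$. Choose $\tau$ so that $\Lambda=\Lambda[h,\tau]$ has $G(\Lambda)=g_0$, and choose $B$ with $\Lambda\in\mathcal A_B$. By Proposition 2.2, $G(D_r\Lambda)>g_1$ for $r$ near one. Convergence in total variation gives $E_{D_r\Lambda}\varphi_T\to E_\Lambda\varphi_T$.

(iii) Fix $\eta$. Dilate $h^\eta$ by a radius near one on whose circle it has no zero, and truncate the Taylor series at a high degree. The resulting polynomial $P$ has $P(0)=1$, obeys the same coefficient bound, and has no zero on $\mathbb T$. Both $\|P-h^\eta\|_W$ and $|J(P)-J_-(h^\eta)|$ can be made arbitrarily small.

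Apply this with $\eta=0$ and with $\eta\downarrow0$. By Lemma C.1, we obtain polynomials $P_i,\tilde P_i\to h$ with $J(P_i)\to0$ and $J(\tilde P_i)\to a$. The matrices $\Lambda[P_i,1]$ and $\Lambda[\tilde P_i,1]$ lie in a common $\mathcal A_B$. They have polynomial inverses and finite causality spectra, and they converge to the same limit. Their values of $G$ differ by $2a+o(1)$. Now apply (A.1). ∎

### A.3 Proof of Theorem 3.4

(i) Since $l$ is rapid, $\Lambda\mapsto h_\Lambda$ is continuous from $\mathcal A_B$ into $C^k(\mathbb T)$ for each $k$. If $K(B)=\infty$, compactness of $\mathcal A_B\times\mathbb T$ produces an $h_\Lambda$ with a zero of infinite order. This contradicts Lemma C.2. Monotonicity is clear, and the matrices $\Lambda[(1-z)^k,1]$ show that $K(B)\to\infty$.

(ii) Let $k=\max\{K(B),2\}$. Apply Lemma C.3 to $\{h_\Lambda:\Lambda\in\mathcal A_B\}$. Together with (2.2), it gives
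$$
|G(\Lambda)-G(\Lambda')|\le C\|\Lambda-\Lambda'\|_W^{1/k}. \tag{A.2}
$$
By Lemma B.2 and Jensen's inequality, $G(\hat\Lambda)$ has risk $O(\rho_T^{1/k})$.

(iii) Let $k=K(B')$. Choose $\Lambda\in\mathcal A_{B'}$ such that $h_\Lambda$ has a zero of order $k$ at some $\zeta\in\mathbb T$. To apply Lemma B.3, we perturb $\Lambda$ so that its upper left block has rank $m-1$ at $\zeta$.

Put $x=z-\zeta$. Consider formal power series in $x$, over $\mathbb R$ if $\zeta=\pm1$ and over $\mathbb C$ otherwise. The Taylor series of $\Lambda_{11}$ at $\zeta$ has a Smith form
$$
V_1\operatorname{diag}(x^{k_1},\dots,x^{k_m})V_2
$$
with $V_1,V_2$ invertible. Let $N$ be the matrix with ones on the superdiagonal and zeros elsewhere. Hermite interpolation at $0,\zeta,\bar\zeta$ gives a real matrix polynomial $P$ with $P(0)=0$ and $P\equiv V_1NV_2$ modulo $x^{k+1}$.

Replace $\Lambda_{11}$ by $\Lambda_{11}+\eta P$, where $\eta\neq0$ is real. The matrix $\operatorname{diag}(x^{k_i})+\eta N$ is triangular, so the determinant of the block is unchanged modulo $x^{k+1}$. Its superdiagonal entries are nonzero, so the new block has rank $m-1$ at $\zeta$.

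For small $\eta$, the new function belongs to $\mathcal A_{B''}$ for some $B''<B$. The determinant of its block has no zero of order greater than $k$, because this property is open in $C^k(\mathbb T)$. Lemma B.3 now gives the lower bound.

Finally, $K$ is finite, nondecreasing and integer-valued, so it has finitely many jumps in each bounded interval. At any other $B$, we can choose $B'<B$ with $K(B')=K(B)$. ∎

### A.4 Proof of Theorem 3.6

Write $\Phi=\Lambda^{-1}$. Jacobi's identity gives $h_\Lambda=\det\Phi_{22}/\det\Phi$. On $\mathcal V_{B,q}$, the numerator is a nonzero polynomial of degree at most $qM$, and the denominator does not vanish on $\mathbb T$. Hence (A.2) holds on $\mathcal V_{B,q}$ with $k=qM$. Lemma B.2 with $\mathcal C=\mathcal V_{B,q}$ gives the upper bound.

For the lower bound, first let $m=1$. Choose a vector $v$ of polynomials $v_1,\dots,v_M$, of degree at most $q$ and vanishing at zero, such that
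$$
\sum_{i=1}^Mz^{q(i-1)}v_i(z)=(1-z)^{qM}-1 .
$$
Let $N$ be the $M\times M$ shift with $Ne_i=e_{i+1}$ and $Ne_M=0$. Put
$$
\Phi=\begin{pmatrix}1&v^\top\\ e_1&I_M-z^qN+e_1v^\top\end{pmatrix}.
$$
Then $\Phi(0)$ is unit lower triangular and $\det\Phi=\det(I_M-z^qN)=1$. Also,
$$
\det\Phi_{22}=1+v^\top(I_M-z^qN)^{-1}e_1=(1-z)^{qM}.
$$
For general $m$, take $\Lambda_0=I_{m-1}\oplus\Phi^{-1}$. This polynomial belongs to $\mathcal V_{B',q}$ for some $B'$, and its upper left block is $I_{m-1}\oplus(1-z)^{qM}$. Multiplication on the right by a constant invertible matrix preserves the degree of the inverse. Thus, for $B>B'$, the paths of Lemma B.3 lie in $\mathcal P(\mathcal V_{B,q})$, and that lemma applies with $k=qM$. ∎

## B Estimation of the Transfer Function

Assumption 2.1 is in force throughout this section. The first lemma is a form of the standard stability of spectral factorization in the Wiener algebra.

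**Lemma B.1.** *For $\Lambda,\Lambda'\in\mathcal A_B$, we have $\|\Lambda-\Lambda'\|_W\le C\|\Lambda\Lambda^*-\Lambda'\Lambda'^*\|_W$.*

*Proof.* By Wiener's lemma and compactness, $\Lambda^{-1}$ is analytic in $\mathbb D$ and $\|\Lambda^{-1}\|_W\le C$. Put $Y=\Lambda^{-1}\Lambda'-I$. Then
$$
Y+Y^*+YY^*=\Lambda^{-1}(\Lambda'\Lambda'^*-\Lambda\Lambda^*)(\Lambda^{-1})^* .
$$
Since $Y$ is analytic and $Y(0)$ is triangular, $\|Y+Y^*\|_W\ge\|Y\|_W$. If $\|Y\|_W\le1/2$, the left side therefore has norm at least $\|Y\|_W/2$, and the claim follows.

The pairs with $\|Y\|_W\ge1/2$ form a compact set. On it, $\Lambda\Lambda^*\ne\Lambda'\Lambda'^*$. Otherwise $I+Y$ would be unitary on $\mathbb T$ and analytic together with its inverse, hence constant, and the normalization of $A(0)$ would force $Y=0$. Thus $\|\Lambda\Lambda^*-\Lambda'\Lambda'^*\|_W\ge c$ on this set, which proves the remaining case. ∎

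**Lemma B.2.** *Let $\mathcal C\subset\mathcal A_B$ be closed and nonempty. There is an estimator $\hat\Lambda$, with values in a countable subset of $\mathcal C$, such that*
$$
\Delta_T:=\sup_{\mathcal P(\mathcal C)}E\|\hat\Lambda-\Lambda(u_0,\cdot)\|_W\to0 .
$$
*If $l$ is rapid, then $\Delta_T=O(\rho_T)$.*

*Proof.* For $s\ge0$, the coefficient of $z^s$ in $(\Lambda\Lambda^*)(u,\cdot)$ is
$$
\Gamma(u,s)=\sum_{j\ge0}A(u,j+s)A(u,j)^\top .
$$
Since $\sum_j\{l(j+s)l(j)\}^{-1}\le C/l(s)$, the $\beta$-Hölder norm of $\Gamma(\cdot,s)$ is at most $C/l(s)$. For the same reason,
$$
\|EX_{t+s,T}X_{t,T}^\top\|\le\frac C{l(s)},\qquad
\|EX_{t+s,T}X_{t,T}^\top-\Gamma(t/T,s)\|\le\frac{C(s/T)^{\min(\beta,1)}}{l(s)}. \tag{B.1}
$$

We use a bandwidth that grows with the lag. Put
$$
N=\lfloor T^{1/\{5(2\beta+1)\}}\rfloor,\qquad b_s=(1+s)^4\,T^{-1/(2\beta+1)},\qquad0\le s\le N .
$$
Then $b_N\to0$ and $Tb_0\to\infty$. For large $T$, take local polynomial weights $w_{t,s}$ supported on $|t/T-u_0|\le b_s$ (Tsybakov, 2009, Section 1.6). They satisfy
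$$
\sum_tw_{t,s}=1,\qquad\sum_tw_{t,s}(t/T-u_0)^i=0\quad(1\le i\le n),\qquad|w_{t,s}|\le\frac{C}{Tb_s}.
$$
Define $\hat\Gamma(s)=\sum_tw_{t,s}X_{t+s,T}X_{t,T}^\top$ and $\hat\Gamma(-s)=\hat\Gamma(s)^\top$.

We have $b_s^\beta=(1+s)^{4\beta}\rho_T\ge(s/T)^{\min(\beta,1)}$. Taylor's formula and (B.1) therefore bound the bias of $\hat\Gamma(s)$ by $Cb_s^\beta/l(s)$.

Put $\chi(j)=1/l(|j|)$. By Isserlis' formula and (B.1), the variance of each entry of $\hat\Gamma(s)$ is at most
$$
C\sum_{t,t'}|w_{t,s}w_{t',s}|\{\chi(t-t')^2+\chi(t-t'+s)\chi(t-t'-s)\}\le\frac C{Tb_s}=\frac{C\rho_T^2}{(1+s)^4}.
$$
Let $\hat S=\sum_{|s|\le N}\hat\Gamma(s)z^s$ and $S=(\Lambda\Lambda^*)(u_0,\cdot)$. Summing over the lags gives
$$
E\|\hat S-S\|_W\le C\Bigl(\rho_T+\sum_{s\le N}\frac{b_s^\beta}{l(s)}+\sum_{s>N}\frac1{l(s)}\Bigr).
$$
The right side tends to zero, because $b_N\to0$ and $N\to\infty$. It is $O(\rho_T)$ if $l$ is rapid.

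Fix a dense sequence in $\mathcal C$. Let $\hat\Lambda$ be its first element for which $\|\hat S-\hat\Lambda\hat\Lambda^*\|_W$ is within $1/T$ of the infimum over $\mathcal C$. Lemma B.1 gives $\|\hat\Lambda-\Lambda(u_0,\cdot)\|_W\le C(\|\hat S-S\|_W+1/T)$. ∎

**Lemma B.3.** *Let $l$ be rapid, $B'<B$ and $\Lambda_0\in\mathcal A_{B'}$. Suppose the largest order of a zero of $h=h_{\Lambda_0}$ on $\mathbb T$ is a finite $k\ge2$. Suppose this order is attained at a point $\zeta$ where $\Lambda_{0,11}$ has rank $m-1$. Then, for large $T$, there are two paths in $\mathcal P(\mathcal A_B)$ over which the minimax risk is at least $c\rho_T^{1/k}$. Both take values of the form $\Lambda_0V$, with $V$ invertible and independent of $z$.*

*Proof.* At $\zeta$, the matrix $(\Lambda_{0,11},\Lambda_{0,12})$ has full row rank. The adjugate $\operatorname{adj}\Lambda_{0,11}$ is nonzero there and annihilates $\Lambda_{0,11}$. Hence some entry
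$$
g=\{(\operatorname{adj}\Lambda_{0,11})\Lambda_{0,12}\}_{ab}
$$
is nonzero at $\zeta$. Put $\mathsf E=e_{m+b}e_a^\top$ and $\Lambda_\theta=\Lambda_0(I+\theta\mathsf E)$. For small $|\theta|$, we have $\Lambda_\theta\in\mathcal A_B$ and $h_{\Lambda_\theta}=h+\theta g$. Since $U$ is Lipschitz, Lemma C.4 gives a sign $\sigma$ such that
$$
|G(\Lambda_{\sigma\varepsilon})-G(\Lambda_0)|\ge c\,\varepsilon^{1/k}\qquad\text{for small }\varepsilon>0. \tag{B.2}
$$

Take a smooth function $\phi$ supported in $[-1,1]$ with $\phi(0)=1$. Put
$$
b_T=T^{-1/(2\beta+1)},\qquad\theta(u)=\sigma c_0\rho_T\,\phi\{(u-u_0)/b_T\}.
$$
We compare the constant path $\Lambda_0$ with the path $\Lambda_{\theta(u)}$. Since $\rho_T=b_T^\beta$, both lie in $\mathcal P(\mathcal A_B)$ when $c_0$ is small.

The second sample can be written as $X_t+\theta(t/T)Z_t$. Here $X_t$ is the first sample, and $Z_t$ is the stationary process obtained from the same noise with transfer function $\Lambda_0\mathsf E$. Let $\Sigma_0,\Sigma_1$ be the covariance matrices of the two samples, and let $\Theta=\operatorname{diag}\{\theta(t/T)I_p\}_{t\le T}$. Then
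$$
\Sigma_1-\Sigma_0=\Theta\Sigma_{ZX}+\Sigma_{XZ}\Theta+\Theta\Sigma_{ZZ}\Theta .
$$
The block Toeplitz matrices on the right have bounded operator norms, and $\Sigma_0\ge cI$. Therefore
$$
d:=\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|\le C\|\Theta\|\le Cc_0\rho_T\sqrt{Tb_T}=Cc_0 .
$$
Choose $c_0$ so that $d\le1/2$. The Kullback–Leibler divergence is then at most $d^2/2$, and Pinsker's inequality gives $\mathrm{TV}\le1/4$. Combining (A.1) and (B.2) completes the proof. ∎

## C Logarithmic Integrals of Analytic Functions

### C.1 The quasianalytic threshold

The next two lemmas are the two directions of Carleson's criterion, in the forms that we need. The product in the first is Ingham's (1934) construction. The second uses the known reduction to quasianalyticity on the line; see Carleson (1952) and Sodin (2019).

**Lemma C.1.** *Suppose Assumption 2.1 holds and (1.1) converges. Let $a>0$. There are functions $h^\eta$, $0\le\eta\le e^{-a}/2$, analytic in $\mathbb D$ and with real coefficients, such that*

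*(i) $h^\eta(0)=1$ and $|h^\eta_j|\le C/l(j)$, uniformly in $\eta$;*

*(ii) $\mu(h^0)\ge a$ and $J_-(h^0)=0$;*

*(iii) $\|h^\eta-h^0\|_W\to0$ and $J_-(h^\eta)\to a$ as $\eta\downarrow0$.*

*Proof.* Put $A=a+2$ and $\omega(y)=A\log l\{A(1+y)^2\}$. The function $\omega$ is nondecreasing, and convergence of (1.1) gives $\int_1^\infty\omega(y)y^{-2}dy<\infty$. Set $k_i=\lceil\omega(2^{i+1})\rceil$ and $\alpha_i=2e\,2^{-i}$. We can then choose $i_0$ with $\sum_{i\ge i_0}k_i\alpha_i\le1$. Define
$$
Q(s)=\prod_{i\ge i_0}\Bigl(\frac{1-e^{-\alpha_is}}{\alpha_is}\Bigr)^{k_i}.
$$
This function is entire and real on the real axis, and all its zeros are imaginary.

For $\sigma\ge0$ and $\operatorname{Re}s\ge-\sigma$,
$$
\Bigl|\frac{1-e^{-\alpha_is}}{\alpha_is}\Bigr|\le e^{\alpha_i\sigma}\min\Bigl(1,\frac2{\alpha_i|s|}\Bigr).
$$
If $2^i\le|s|<2^{i+1}$ with $i\ge i_0$, the minimum for that index is at most $1/e$. Hence $|Q(s)|\le Ce^{\sigma-\omega(|s|)}$ throughout the half-plane. Put
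$$
H^\eta(s)=\frac{e^{-as}-\eta}{e^{-a}-\eta}\cdot\frac{Q(s)}{Q(1)},\qquad h^\eta(z)=H^\eta\Bigl(\frac{1+z}{1-z}\Bigr).
$$
Then $h^\eta$ is bounded in $\mathbb D$ and $h^\eta(0)=1$. For $\operatorname{Re}s\ge-\sigma$,
$$
|H^\eta(s)|\le Ce^{(a+1)\sigma-\omega(|s|)}. \tag{C.1}
$$

Substitute $z=(s-1)/(s+1)$ in Cauchy's formula on $\mathbb T$. For $j\ge2$, we obtain
$$
|h_j^\eta|=\frac1\pi\Bigl|\int_{\operatorname{Re}s=-\sigma}H^\eta(s)\Bigl(\frac{s+1}{s-1}\Bigr)^{j-1}\frac{ds}{(s-1)^2}\Bigr|,
$$
first with $\sigma=0$. The integrand is analytic in $\operatorname{Re}s<1$ and is $O(|s|^{-2})$ at infinity in vertical strips. The identity therefore holds for every $\sigma\ge0$.

On the line of integration, $|(s+1)/(s-1)|^2=1-4\sigma/|s-1|^2$ and $\int|s-1|^{-2}|ds|\le\pi$. By (C.1),
$$
|h_j^\eta|\le C\sup_{\operatorname{Re}s=-\sigma}\exp\Bigl\{(a+1)\sigma-\omega(|s|)-\frac{j\sigma}{|s-1|^2}\Bigr\}.
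$$
Take $\sigma=\log l(j)$. If $|s-1|^2\le j/A$, then $j\sigma/|s-1|^2\ge A\sigma$. Otherwise $j<A(1+|s|)^2$, and $\omega(|s|)\ge A\sigma$. In both cases the exponent is at most $-\sigma$. This proves (i) for $j\ge2$, and the first two coefficients are bounded.

The function $h^0$ is a bounded analytic function times $\exp\{-a(1+z)/(1-z)\}$. The latter is a singular inner function of mass $a$, so $\mu(h^0)\ge a$. Since $h^0$ has no zeros in $\mathbb D$, (2.5) gives $J_-(h^0)=0$. This proves (ii).

As $\eta\downarrow0$, we have $h^\eta\to h^0$ uniformly. By (i) and dominated convergence, the convergence also holds in $\|\cdot\|_W$. For $\eta>0$, put $L=\log(1/\eta)$. The zeros of $h^\eta$ in $\mathbb D$ correspond to $s=(L+2\pi i\nu)/a$, $\nu\in\mathbb Z$. By (2.5) and the product formula for $\sinh$,
$$
J_-(h^\eta)=\sum_{\nu\in\mathbb Z}\log\Bigl|\frac{L+a+2\pi i\nu}{L-a+2\pi i\nu}\Bigr|=\log\frac{\sinh\{(L+a)/2\}}{\sinh\{(L-a)/2\}}\to a .
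$$
This proves (iii). ∎

We use the Denjoy–Carleman theorem in the following form (Rudin, 1987, Theorem 19.11). Let $(M_k)$ be positive and log-convex, with
$$
\int_1^\infty r^{-2}\log\sup_k(r^k/M_k)\,dr=\infty .
$$
If a smooth function $Q$ on $\mathbb R$ satisfies $\|Q^{(k)}\|_\infty\le C^{k+1}M_k$ and $Q^{(k)}(0)=0$ for all $k\ge0$, then $Q\equiv0$.

**Lemma C.2.** *Under Assumptions 2.1 and 3.1, no $h_\Lambda$ with $\Lambda\in\mathcal A_B$ has a zero of infinite order on $\mathbb T$.*

*Proof.* Write $h=h_\Lambda$. Each coefficient $h_j$ is a signed sum of products of $m$ coefficients of $\Lambda$, one of which has index at least $j/m$. Hence $|h_j|\le C/l(j/m)$.

Suppose $h$ vanishes to infinite order at $\zeta$. Then $\sum_jh_j\zeta^jj^k=0$ for all $k\ge0$. Consequently, all derivatives of
$$
Q(x)=\sum_{j\ge0}h_j\zeta^j\cos(x\sqrt j)
$$
vanish at $x=0$.

Choose $t_1\ge0$ such that $\psi(t)=\frac12\log l(e^{2t})$ is convex on $[t_1,\infty)$. Put $M_k=\sup_{t\ge t_1}e^{kt-\psi(t)}$. This sequence is log-convex, and it is finite because $l$ is rapid. Write $j=me^{2t}$ and use $\sum_jl(j/m)^{-1/2}<\infty$. This gives $\|Q^{(k)}\|_\infty\le Cm^{k/2}M_k$, where the finitely many $j$ with $t<t_1$ are absorbed in $C$.

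For $r=e^t$ with $t>t_1$, let $k$ be the integer part of the right derivative $\psi'(t)$. For $t'\ge t_1$, convexity gives
$$
kt'-\psi(t')\le kt-\psi(t)+\{\psi'(t)-k\}(t-t')\le kt-\psi(t)+t .
$$
Thus $\log(r^k/M_k)\ge\frac12\log l(r^2)-\log r$. Divergence of (1.1) gives $\int_1^\infty r^{-2}\log l(r^2)\,dr=\infty$, so $Q\equiv0$. But the average of $Q$ over $[0,x]$ tends to $h_0>0$ as $x\to\infty$, a contradiction. ∎

### C.2 Zeros of finite order

**Lemma C.3.** *Let $k\ge2$, and let $\mathcal H$ be a compact subset of $C^k(\mathbb T)$. Suppose no member of $\mathcal H$ vanishes at a point together with its first $k$ derivatives. Then, for $h,\tilde h\in\mathcal H$, the function $\psi=\log|\tilde h/h|$ satisfies*
$$
\int_{-\pi}^\pi(|\psi|+\psi^2)\,d\lambda\le C\|h-\tilde h\|_\infty^{1/k}.
$$

*Proof.* We first show that, uniformly over $\mathcal H$,
$$
\operatorname{Leb}\{\lambda:|h(e^{i\lambda})|\le t\}\le Ct^{1/k},\qquad t>0. \tag{C.2}
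$$
It suffices to consider small $t$. By compactness, $\max_{0\le i\le k}|h^{(i)}|$ is bounded below, and these derivatives are equicontinuous. Hence $[-\pi,\pi]$ splits into a fixed finite number of intervals with the following property. On each interval, for each $h$, the real or imaginary part $g$ of $h$ satisfies $|g^{(i)}|\ge c$ for some $i\le k$.

If $i=0$, the interval contributes nothing. Otherwise, let $\nu$ be the measure of $\{|g|\le t\}$ in the interval. This set contains $i+1$ points at mutual distance at least $\nu/(i+1)$. Their divided difference is at most $Ct/\nu^i$ in modulus. By the mean value theorem, it is at least $c/i!$. Hence $\nu\le Ct^{1/i}\le Ct^{1/k}$, which proves (C.2).

Put $\varepsilon=\|h-\tilde h\|_\infty$. If $|\psi|>y$, then $\min(|h|,|\tilde h|)\le\varepsilon/(e^y-1)$. Therefore
$$
\operatorname{Leb}\{|\psi|>y\}\le C\varepsilon^{1/k}(e^y-1)^{-1/k}.
$$
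Integrate against $(1+2y)\,dy$ over $(0,\infty)$. The integral is finite because $k\ge2$. ∎

**Lemma C.4.** *Let $h,g\in C^\infty(\mathbb T)$. Suppose all zeros of $h$ have order at most $k\ge2$, and $g\ne0$ at some zero of order $k$. Then, for $\sigma=\pm1$, the limits*
$$
c_\sigma=\lim_{\varepsilon\downarrow0}\varepsilon^{-1/k}\{J(h+\sigma\varepsilon g)-J(h)\}
$$
*exist and are nonnegative, and $c_++c_->0$.*

*Proof.* Put $\delta=\varepsilon^{1/k}$ and $\psi_\varepsilon=\log|1+\sigma\varepsilon g/h|$. For small $\theta_0$, Lemma C.3 applies to $\{h+\theta g:|\theta|\le\theta_0\}$. It gives $\int\psi_\varepsilon^2\,d\lambda\le C\delta$.

The function $h$ has finitely many zeros $\lambda_i$. Put $a_i=k!\,g(\lambda_i)/h^{(k)}(\lambda_i)$ if $\lambda_i$ has order $k$, and $a_i=0$ otherwise. For almost every $x$,
$$
\psi_\varepsilon(\lambda_i+\delta x)\to\log|1+\sigma a_ix^{-k}| .
$$
These rescaled functions are bounded in $L^2[-R,R]$. They therefore converge in $L^1[-R,R]$ for every $R$.

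Let $d(\lambda)$ be the distance on the circle to the zero set, so that $|h|\ge c\,d^k$. For large $R$, on $\{d\ge R\delta\}$ we have $|\psi_\varepsilon|\le C\delta^k/d^k$. The integral of this bound is at most $C\delta R^{1-k}$. Letting $\varepsilon\downarrow0$ and then $R\to\infty$ yields
$$
c_\sigma=\frac1{2\pi}\sum_i\int_{\mathbb R}\log|1+\sigma a_ix^{-k}|\,dx=\frac12\sum_i\ \sum_{\xi^k=-\sigma a_i}|\operatorname{Im}\xi| .
$$
The second equality follows by factoring $x^k+\sigma a_i$ and using
$$
\lim_{R\to\infty}\int_{-R}^R\log|1-\xi/x|\,dx=\pi|\operatorname{Im}\xi| .
$$
Some $a_i$ is nonzero. Since $2k\ge4$, the roots of $\xi^{2k}=a_i^2$ cannot all be real. Hence $c_++c_->0$. ∎
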